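# Langevin Monte Carlo inverts the scale of the sparsity prior in high-dimensional quantile prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Gibbs posteriors for quantile prediction use a Student-t prior with a very small scale $\varsigma$, and are computed by Langevin Monte Carlo (LMC) with a step size $\eta$. We ask what LMC samples when $\eta$ exceeds the range $\eta\lesssim\varsigma^2$ covered by discretization theory. We prove that its coordinates have size $\varsigma+\eta/\varsigma$ as long as the prior dominates the loss. Below $\varsigma=\sqrt\eta$, a sparser prior therefore gives less sparse draws. For $\varsigma^2\ll\eta$ we identify the limit law of a typical coordinate: it is $\eta/\varsigma$ times the product of a semicircle variable and a Pareto variable, whatever the data. This yields a non-asymptotic lower bound on the excess quantile risk of LMC draws. For priors with a pole, such as the horseshoe, LMC has no invariant distribution at any step size. Finally, for a single quantile, the LMC estimate of the posterior mean diverges as $\varsigma\to0$ unless the quantile is the median, and we find its exact rate and constant.

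## 1. Introduction

Quantile regression [1] is a standard tool for prediction with heavy-tailed responses. When covariates outnumber observations, it is combined with a sparsity penalty or prior. Mai [2] studies a Gibbs posterior built from the quantile loss and the Student-t prior of Dalalyan and Tsybakov [3, 4]. He obtains excess risk bounds of order $s^*\log(n\sqrt d/s^*)/n$ and, following [3], computes the posterior by LMC.

The theory and the computation in [2] use different priors. For standardized covariates the theorems take a scale $\varsigma$ of order $1/(nd)$, whereas the experiments take $\varsigma=1$. It is natural to ask what LMC would return with the scale that the theorems prescribe.

Existing results do not answer this. Guarantees for LMC, with or without log-concavity, take a step size at most of the order of the inverse curvature of the potential [5, 6, 7, 8]. Here this means $\eta\lesssim\varsigma^2$. Extensions to discontinuous gradients [9] concern small steps for a fixed target. The classical failures of the Euler scheme come from a drift that grows too quickly at infinity [10, 11], but our drift is bounded. The closest observation we know is that of Baker et al. [12], who show that discretization error near the boundary of a simplex harms the sampling of sparse probability vectors. We have found no earlier description of LMC for a shrinkage prior with $\eta\gg\varsigma^2$.

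One might expect a large step to blur the spike of the prior to the width $\sqrt\eta$ of the injected noise. The actual width is $\eta/\varsigma$, which is much larger. The reason is that at $\varsigma=0$ the gradient step for the prior is Boole's transformation [13, 14], which preserves Lebesgue measure. Overshoots across the origin then cancel the attraction of the prior exactly.

Our proofs apply the chain to solutions of a Poisson equation, as in [15], and look at a uniformly chosen iterate, as in [8]. The new ingredient is an expansion that keeps the overshoot as a leading term. It needs no mixing estimate, and it holds for any data because the quantile loss has a bounded gradient.

Section 2 sets up the problem and describes the mechanism. Section 3 states the results and Section 4 concludes. Proofs are in Appendix A.

## 2. Model and method

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm and $\mathcal K$ for the Kullback–Leibler divergence. The data are held fixed. Apart from the definition of the risk, $\mathbb P$ and $\mathbb E$ refer to the randomness of the algorithm.

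### 2.1 Problem statement

We observe $(Y_i,X_i)\in\mathbb R\times\mathbb R^d$, $i\le n$, with design matrix $\mathbf X$. For $\tau\in(0,1)$ put
$$
\ell_\tau(y,u)=(y-u)(\tau-1_{\{y\le u\}}),\qquad V(\theta)=\frac\lambda n\sum_{i=1}^n\ell_\tau(Y_i,X_i^\top\theta).
$$
The risk $R(\theta)$ is the expected loss on a new observation. It has minimum $R^*$ at a vector $\theta^*$ with $s^*$ nonzero entries. The prior and the Gibbs posterior are
$$
\Pi(\theta)\propto\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},\qquad \hat\rho_\lambda(\theta)\propto e^{-V(\theta)}\,\Pi(\theta).
$$
Under $\Pi$, each coordinate has variance $\varsigma^2$. In [2] the prior is also restricted to a large $\ell_1$ ball. The LMC recursion given there does not enforce this restriction, and we omit it.

### 2.2 The Langevin algorithm and Boole's transformation

Let $\psi_\varsigma(y)=4y/(\varsigma^2+y^2)$, acting on vectors coordinatewise. From a starting point $\theta_0$, LMC iterates
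$$
\theta_{k+1}=\theta_k-\eta\nabla V(\theta_k)-\eta\psi_\varsigma(\theta_k)+\sqrt{2\eta}\,W_k, \tag{2.1}
$$
with independent standard Gaussian vectors $W_k$. This is the algorithm of [2], written with the usual sign of the gradient. For a run of length $N$, let $I$ be uniform on $\{1,\dots,N\}$ and $J$ uniform on $\{1,\dots,d\}$, independently of each other and of the chain. Then $\theta_I$ is a typical draw and $\theta_{I,J}$ is a typical coordinate.

To see the mechanism, take $V=0$ and $\varsigma=0$. The deterministic part of (2.1) is then $y\mapsto y-4\eta/y$. Each $u$ has two preimages, both increasing in $u$, and their sum is $u$. This gives Boole's identity
$$
\int F(y-4\eta/y)\,dy=\int F(u)\,du .
$$
Adding Gaussian noise also preserves Lebesgue measure. So, for every $\eta>0$, the flat measure is invariant for LMC with the infinitely concentrated prior $|y|^{-4}$.

A positive $\varsigma$ caps the jumps at $\max|\eta\psi_\varsigma|=2\eta/\varsigma$, so the flat profile should end at that scale. This suggests the *effective scale*
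$$
\sigma=\varsigma+\eta/\varsigma .
$$

## 3. Theoretical guarantee

### 3.1 Assumptions

**Assumption 1.** The function $V$ is nonnegative and convex, and $\nabla V$ is a measurable subgradient with $\|\nabla V\|\le G\sqrt d$.

This assumption is in force throughout. For the quantile loss it holds for every data set with $G=\lambda\|\mathbf X\|_{\rm op}/\sqrt{nd}$, because
$$
\nabla V(\theta)=-\frac\lambda n\sum_{i=1}^n X_i\big(\tau-1_{\{Y_i\le X_i^\top\theta\}}\big).
$$
It also covers the hinge, logistic and Huber losses.

**Assumption 2.** We have $\lambda\le n\le d$ and $s^*\le d/4$. For constants $A,\mu>0$,
$$
\|\mathbf X\|_{\rm op}\le A\sqrt d,\qquad R(\theta)-R^*\ge\mu\min\{\|\theta-\theta^*\|^2,1\}\quad\text{for all }\theta .
$$

Assumption 2 is used only in Corollary 1. For a standard Gaussian design, the norm bound holds with $A=3$ with probability at least $1-e^{-d/2}$. The risk bound follows from the Bernstein condition of [2] when the second moment matrix of the covariates has eigenvalues bounded below.

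### 3.2 Main results

#### 3.2.1 The effective scale

We first record how the exact posterior behaves.

**Proposition 1.** *Let $\theta\sim\hat\rho_\lambda$. The Kullback–Leibler divergence of the law of $\theta_J$ from the one-dimensional prior is at most $V(0)/d+G\varsigma$.*

When this bound is small, a typical posterior coordinate has size $\varsigma$. The next theorem shows that LMC replaces $\varsigma$ by $\sigma$.

**Theorem 1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that the following hold for all $d,N,\eta,\varsigma$ and $\theta_0$.*

*(i) We have*
$$
\mathbb P\Big(|\theta_{I,J}|\le C_\delta^{-1}\min\{\sigma,\,1/G,\,\sqrt{N\eta}\}\Big)\le\delta .
$$

*(ii) If $\sigma G\le 1/C_\delta$, $V(0)\le d/C_\delta$ and $N\eta\ge C_\delta(\sigma^2+\|\theta_0\|^2/d)$, then*
$$
\mathbb P\big(|\theta_{I,J}|\ge C_\delta\,\sigma\big)\le\delta .
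$$

The scale $\sigma$ is unchanged by the inversion $\varsigma\mapsto\eta/\varsigma$, and it is smallest at $\varsigma=\sqrt\eta$. Part (i) is uniform in $\theta_0$, so starting at the Lasso, or even at $\theta^*$, does not help.

**Corollary 1.** *Under Assumption 2, for each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon,A,\mu$, such that with probability at least $1-\varepsilon$,*
$$
R(\theta_I)-R^*\ \ge\ c\,\min\Big\{d\Big(\varsigma+\frac\eta\varsigma\Big)^2,\ dN\eta,\ 1\Big\}.
$$

**Remark 1.** Take $\varsigma\asymp1/(nd)$ as in [2], and a run with $N\eta\ge1/d$. If $\eta\gtrsim n^{-1}d^{-3/2}$, the excess risk of the draw stays bounded away from zero. To attain the rate $\tilde\delta=s^*\log(n\sqrt d/s^*)/n\to0$ stated in [2] for the exact posterior, one needs
$$
\eta\ \lesssim\ \varsigma\sqrt{\tilde\delta/d}\ \asymp\ \frac{\sqrt{s^*\log(n\sqrt d/s^*)}}{(nd)^{3/2}} .
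$$

#### 3.2.2 The limit law

Let $S$ have the semicircle density $\frac1{2\pi}\sqrt{4-t^2}$ on $[-2,2]$. Let $U$ be uniform on $(0,1)$ and independent of $S$.

**Theorem 2.** *Consider any sequence of problems and runs such that*
$$
\frac{\varsigma^2}{\eta}\to0,\qquad \sigma G\to0,\qquad \frac{V(0)}d\to0,\qquad \frac{N\eta}{\sigma^2+\|\theta_0\|^2/d}\to\infty .
$$
*Then*
$$
\frac\varsigma\eta\,|\theta_{I,J}|\ \longrightarrow\ |S|\,U^{-1/3}\quad\text{in distribution.}
$$
*If also $s^*=o(d)$, then $\mathbb E\|\theta_I-\theta^*\|^2\ge(3-o(1))\,d\eta^2/\varsigma^2$.*

The limit does not depend on the data, on $\tau$ or on $\lambda$. Under the same conditions, Proposition 1 shows that the exact posterior has Student marginals of scale $\varsigma$. So LMC keeps the tail exponent of the prior but changes both its scale and its shape.

**Remark 2.** Suppose $\lambda\asymp n\ll d$, $\|\mathbf X\|_{\rm op}\lesssim\sqrt d$ and $n^{-1}\sum_i|Y_i|=O(1)$. Then $G\lesssim\sqrt n$ and $V(0)=O(n)$. Theorem 2 therefore describes long runs over the whole range $\varsigma^2\ll\eta\ll\varsigma/\sqrt n$.

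#### 3.2.3 Priors with a pole, and the mean estimator

The inversion suggests that an infinitely high spike gives an infinitely wide output. This is true, and it affects every coordinate, including those that carry signal.

**Theorem 3.** *In (2.1), replace $\psi_\varsigma$ by an odd Borel function $\psi$ that is bounded on $\{|y|\ge1\}$ and satisfies $\int_{-1}^1|\psi|=\infty$. For every $\eta>0$, every initial distribution, every $j$ and every $T>0$,*
$$
\frac1N\sum_{k=1}^N\mathbb P(|\theta_{k,j}|\le T)\ \longrightarrow\ 0\qquad (N\to\infty).
$$
*In particular, the chain has no invariant probability distribution.*

**Remark 3.** Let $\psi$ be minus the logarithmic derivative of a symmetric unimodal density that is continuously differentiable away from zero. The integral diverges exactly when the density is unbounded at zero.

The horseshoe density with fixed global scale $\varsigma$ is proportional to $e^zE_1(z)$, where $z=y^2/(2\varsigma^2)$ and $E_1$ is the exponential integral [16]. It is unbounded at zero. The inequalities $1/(z+1)<e^zE_1(z)<1/z$ give $0<\psi(y)<2/y$ for $y>0$. Hence Theorem 3 applies to LMC for horseshoe quantile regression. It does not concern the Gibbs sampler of [17].

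The estimator used in [2] is the posterior mean, and one might hope that symmetric overshoots cancel when iterates are averaged. The asymmetry of the quantile loss prevents this already in the simplest model.

**Theorem 4.** *Let $d=1$ and $X_i=1$, and fix the data, $\tau$, $\lambda$ and $\eta$. For each $\varsigma>0$, the average $N^{-1}\sum_{k\le N}\theta_k$ converges almost surely to a constant $\bar\theta_\varsigma$. As $\varsigma\to0$,*
$$
\bar\theta_\varsigma=\Big(\frac\pi2(2\tau-1)+o(1)\Big)\frac{\eta}{\varsigma\log(1/\varsigma)} .
$$

The exact posterior mean tends to $0$ in this limit. The LMC estimate tends to $+\infty$ for upper quantiles and to $-\infty$ for lower ones, with a leading term that ignores the data.

## 4. Conclusion

The scale of a sparsity prior and the step size of LMC cannot be chosen separately. Under the conditions of Theorem 1, the draws have scale $\varsigma+\eta/\varsigma$, so nothing is gained by taking $\varsigma$ below $\sqrt\eta$. For $\varsigma^2\ll\eta$ the distortion has an explicit universal form. It does not affect the experiments of [2], which use $\varsigma=1$, nor the invariant law of Metropolis-adjusted algorithms.

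Two questions remain open. The step size condition in Remark 1 is necessary for the fast rate, but we have not shown that it is sufficient. Also, our high-dimensional results concern draws, and the averaged estimator is treated only in dimension one.

## Appendix A. Proofs

In A.1 and A.3, $C$ denotes a universal constant that may change from line to line. Lemmas 1–3 are proved in A.3.

**Scaling.** For $\ell>0$, the chain $\theta_k/\ell$ satisfies (2.1) with loss $V(\ell\,\cdot)$ and with $(\eta,\varsigma,G)$ replaced by $(\eta/\ell^2,\varsigma/\ell,\ell G)$. The quantities $\sigma$, $1/G$ and $\sqrt{N\eta}$ are divided by $\ell$, and $V(0)$ is unchanged.

**One coordinate.** Put
$$
x=\theta_{I,J},\qquad x'=\theta_{I+1,J},\qquad b=-\partial_JV(\theta_I),\qquad \Delta=\eta\psi_\varsigma(x).
$$
Then
$$
x'=x-\Delta+\eta b+\sqrt{2\eta}\,W,\qquad \mathbb E b^2\le G^2,\qquad \mathbb E[bx]\le V(0)/d, \tag{A.1}
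$$
where $W$ is standard Gaussian and independent of $(x,b)$. The last inequality holds because $-\theta^\top\nabla V(\theta)\le V(0)-V(\theta)\le V(0)$. Note also that $\Delta$ has the sign of $x$, that $|\Delta|\le2\eta/\varsigma$, and that $|x\Delta|\le4\eta$.

Since $I$ and $J$ are uniform,
$$
\mathbb E[f(x')-f(x)]=\frac1{Nd}\sum_{j=1}^d\mathbb E[f(\theta_{N+1,j})-f(\theta_{1,j})]. \tag{A.2}
$$

Since $I\ge1$, we can write $x=m+\sqrt{2\eta}\,W'$ with $W'$ standard Gaussian and independent of $m$. So $x$ has the density
$$
p(y)=(4\pi\eta)^{-1/2}\,\mathbb E\,e^{-(y-m)^2/(4\eta)}.
$$
Put $\bar p(y)=(p(y)+p(-y))/2$. As $\cosh\ge1$,
$$
p(y)\le(4\pi\eta)^{-1/2},\qquad \bar p(y)\ge p(0)\,e^{-y^2/(4\eta)} . \tag{A.3}
$$

Finally, define
$$
a=\sqrt{4\pi\eta}\;p(0)\in(0,1],\qquad \mathcal Af(y)=f''(y)-\frac{4f'(y)}y,\qquad \mathcal Jf=\frac1\eta\int f(\eta\psi_\varsigma(y))\,dy .
$$

### A.1 Proofs for the effective scale and the limit law

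**Proof of Proposition 1.** By Jensen's inequality and $V\ge0$,
$$
\mathcal K(\hat\rho_\lambda,\Pi)=-\int V\,d\hat\rho_\lambda-\log\int e^{-V}d\Pi\le\int V\,d\Pi\le V(0)+Gd\varsigma .
$$
Because $\Pi$ is a product measure, the divergences of the $d$ marginals sum to at most $\mathcal K(\hat\rho_\lambda,\Pi)$. Convexity of the divergence completes the proof. ∎

**Proof of Theorem 1(i).** Rescale so that $\min\{\sigma,1/G,\sqrt{N\eta}\}=1$. Then $G\le1$ and $N\eta\ge1$. Since $\sigma\ge1$, either $\varsigma\ge1/2$ or $\varsigma\le2\eta$. We claim that, for $t\in(0,1/2]$ and $\eta\le1$,
$$
\mathbb P(|x|\le t)\le Ct+o_t(1). \tag{A.4}
$$
Here $o_t(1)\to0$ as $\eta\to0$ with $t$ fixed, uniformly in all other parameters.

The claim implies the result. Choose $t$ and then $\eta_0\le1$ so that the right side is at most $\delta$ for $\eta\le\eta_0$. For $\eta>\eta_0$, (A.3) gives $\mathbb P(|x|\le\delta\sqrt{\eta_0})\le\delta$.

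To prove (A.4), fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

*Step 1: the case $\varsigma\ge1/2$.* Here $|\psi_\varsigma|\le4$. Define $f$ by $f(0)=0$ and $f'(y)=t\chi(y)\tanh(y/t)$. Then
$$
\|f'\|_\infty\le t,\qquad \|f\|_\infty\le2t,\qquad f''\ge\tfrac13\,1_{[-t,t]}-Ct .
$$
Removing $-\Delta+\eta b$ from $x'$ changes $\mathbb Ef(x')$ by at most $5t\eta$. Taylor's formula then gives
$$
\mathbb E[f(x')-f(x)]\ge\eta\,\mathbb Ef''(x)-5t\eta-C\|f'''\|_\infty\eta^{3/2}.
$$
By (A.2), the left side is at most $4t/N\le4t\eta$. This proves (A.4) in this case.

*Step 2: a bound on $p(0)$ when $\varsigma\le2\eta$.* Take the function $f_\chi$ of Lemma 3. It is nondecreasing in $|y|$, and $f_\chi(1/2)>0$. For $2\eta\le|y|\le4\eta$ we have $|\eta\psi_\varsigma(y)|\ge2\eta/|y|\ge1/2$. Hence $\mathcal Jf_\chi\ge4f_\chi(1/2)$. All other terms in Lemma 2 are bounded by universal constants, so
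$$
p(0)\le C,\qquad a\le C\sqrt\eta . \tag{A.5}
$$

*Step 3: conclusion when $\varsigma\le2\eta$.* Take $f=t^2f_\chi(\cdot/t)$. Then $\mathcal Af=-\chi(\cdot/t)$, $\|f'\|_\infty\le Ct$ and $0\le f(u)\le C\min\{t^2,u^2\}$. Therefore
$$
\mathcal Jf\le\frac C\eta\int\min\Big\{t^2,\frac{16\eta^2}{y^2}\Big\}\,dy\le Ct .
$$
Lemma 2 and (A.5) give $\mathbb P(|x|\le t)\le\mathbb E\chi(x/t)\le Ct+o_t(1)$. ∎

**Proof of Theorem 1(ii).** Rescale so that $\sigma=1$. Then $\varsigma\le1$, $\eta\le1/4$ and $|\Delta|\le2$. Put
$$
\gamma=G+\frac{V(0)}d+\frac{1+\|\theta_0\|^2/d}{N\eta}.
$$
The hypotheses give $\gamma\le3/C_\delta$, so we may assume $\gamma\le1$.

For $r\ge4$ let $f(y)=(|y|-r)_+^2$. Its derivative is 2-Lipschitz and satisfies $|f'(y)-2y|\le2r$. With $z=x-\Delta+\sqrt{2\eta}\,W$, we have $f(x')\le f(z)+\eta bf'(z)+\eta^2b^2$. By (A.1),
$$
\mathbb Ef(x')\le\mathbb Ef(z)+\eta\big(2V(0)/d+4rG+G^2\big). \tag{A.6}
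$$
Since $f''=2\cdot1_{\{|y|>r\}}$ almost everywhere, the heat equation gives
$$
\mathbb E[f(z)\mid x]=f(x-\Delta)+2\int_0^\eta\mathbb P\big(|x-\Delta+\sqrt{2u}\,W|>r\mid x\big)\,du .
$$
We bound $D=\mathbb E[f(z)\mid x]-f(x)$ in three regions, using $|x-\Delta|\le\max\{|x|,2\}$.

- If $|x|\le r/2$, then $|x-\Delta|\le r/2$. Chebyshev's inequality gives $D\le4\eta/r^2$.
- If $r/2<|x|<2r$, then $f(x-\Delta)\le f(x)$, so $D\le2\eta$.
- If $|x|\ge2r$, then $\Delta f'(x)\ge x\Delta\ge\frac{256}{65}\eta$ and $\Delta^2\le\eta/16$. Hence $D\le-\Delta f'(x)+\Delta^2+2\eta\le-\eta$.

On the other hand, (A.2) and $0\le f(y)\le y^2$ give
$$
\mathbb E[f(x')-f(x)]\ge-\frac{\mathbb E\|\theta_1\|^2}{Nd}\ge-C\eta\gamma .
$$
Combining these bounds with (A.6),
$$
\mathbb P(|x|\ge2r)\le2\,\mathbb P(r/2<|x|<2r)+4/r^2+Cr\gamma .
$$
Sum this over $r=4,4^2,\dots,4^L$. The sets $\{r/2<|x|<2r\}$ are disjoint, so
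$$
\mathbb P(|x|\ge2\cdot4^L)\le3/L+C4^L\gamma .
$$
Take $L\ge6/\delta$, and then $C_\delta$ large enough. ∎

**Proof of Corollary 1.** Apply Theorem 1(i) with $\delta=\varepsilon/2$, and let $t$ be the threshold appearing there. By Markov's inequality, with probability at least $1-\varepsilon$, at least $d/2$ coordinates of $\theta_I$ exceed $t$ in absolute value. At least $d/4$ of these lie outside the support of $\theta^*$. Hence
$$
\|\theta_I-\theta^*\|^2\ge\frac{1}{4C_\delta^2}\min\{d\sigma^2,\ d/G^2,\ dN\eta\}.
$$
Since $G\le A\lambda/\sqrt n\le A\sqrt d$, we have $d/G^2\ge A^{-2}$. The risk bound in Assumption 2 completes the proof. ∎

**Proof of Theorem 2.** Rescale so that $\eta/\varsigma=1$. The hypotheses then give $\eta=\varsigma\to0$, $\sigma\to1$, $G\to0$ and $N\eta\to\infty$. In particular, (A.5) holds eventually.

*Step 1: the overshoot term.* Let $g$ be even, smooth and compactly supported, and take $f_g$ from Lemma 3. The substitution $y=\eta z$ gives $\mathcal Jf_g=\int f_g(\psi_1(z))\,dz$.

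For $0<t<2$, the two roots of $\psi_1(z)=t$ differ by $2\sqrt{4-t^2}/t$. So the set $\{|\psi_1|>t\}$ has Lebesgue measure $4\sqrt{4-t^2}/t$, and it is empty for $t\ge2$. By Fubini's theorem,
$$
\mathcal Jf_g=4\int_0^2\sqrt{4-t^2}\;\frac{f_g'(t)}t\,dt .
$$
The variable $U^{-1/3}$ has density $3r^{-4}$ on $(1,\infty)$, so $f_g'(t)/t=\frac13\mathbb Eg(tU^{-1/3})$. The variable $|S|$ has density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$. With $Z=|S|U^{-1/3}$, we obtain
$$
\mathcal Jf_g=\frac{4\pi}3\,\mathbb Eg(Z).
$$

*Step 2: identification of the limit.* By (A.5), the error in Lemma 2 tends to zero. Since $\mathcal Af_g=-g$,
$$
\mathbb Eg(x)=\frac{4\pi}3\,p(0)\,\mathbb Eg(Z)+o(1).
$$
The laws of $|x|$ are tight by Theorem 1(ii), and $p(0)$ is bounded. Take a subsequence along which both converge. The limit law of $|x|$ is a constant multiple of the law of $Z$. Both are probability measures, so they are equal. This proves the convergence in distribution.

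*Step 3: the second moment.* For each $T>0$, in the rescaled units,
$$
d^{-1}\mathbb E\|\theta_I-\theta^*\|^2\ge\mathbb E\min\{x^2,T\}-Ts^*/d .
$$
Pass to the limit and then let $T\to\infty$. The last claim follows from $\mathbb EZ^2=\mathbb ES^2\,\mathbb EU^{-2/3}=3$. ∎

### A.2 Proofs for poles and for the mean estimator

**Proof of Theorem 3.** Use the notation above with $J=j$ fixed and $\Delta=\eta\psi(x)$. The formula for $p$ and the bounds (A.3) remain valid, and $|b|\le G\sqrt d$. Put $\xi=\eta b+\sqrt{2\eta}\,W$ and $B=\sup_{|y|\ge1}|\psi(y)|$.

For $H>0$, the function $f(y)=\min\{|y|,H\}$ is 1-Lipschitz. Hence
$$
f(x')-f(x)\ge
\begin{cases}
-\eta B-|\xi|, & |x|>1,\\
\min\{|\Delta|,H\}-2-|\xi|, & |x|\le1 .
\end{cases}
$$
The expectation of the left side telescopes and is at most $H/N$. Since $|\psi|$ is even, (A.3) yields
$$
p(0)\,e^{-1/(4\eta)}\int_{-1}^1\min\{\eta|\psi(y)|,H\}\,dy\le\frac HN+2+\eta B+\eta G\sqrt d+\sqrt{2\eta}. \tag{A.7}
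$$
Letting $N\to\infty$ and then $H\to\infty$ shows that $p(0)\to0$, that is, $\mathbb Ee^{-m^2/(4\eta)}\to0$. Thus $|m|\to\infty$ in probability, and so does $|x|$. This is the first claim. A chain started from an invariant probability distribution would contradict it. ∎

**Proof of Theorem 4.** In this proof, constants may depend on everything except $\varsigma$, and limits are taken as $\varsigma\to0$. Put
$$
\Lambda=\log(1/\varsigma),\qquad g_+=\lambda(1-\tau),\qquad g_-=\lambda\tau .
$$
Then $V'=g_+$ to the right of all observations, and $V'=-g_-$ to their left.

*Step 1: stationarity.* For fixed $\varsigma$, the drift is bounded and tends to $\mp\eta g_\pm$ at $\pm\infty$. So $e^{c|y|}$ satisfies a geometric drift condition for small $c>0$. The Gaussian transition densities make compact sets small. By the geometric ergodic theorem and the law of large numbers [18, Chapters 15 and 17], there is a unique invariant law. It has all moments, and ergodic averages converge almost surely to its mean.

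From now on $x$ has this law, and $x'=x-\Delta+\xi$ is the next iterate. In stationarity, (A.7) holds without the term $H/N$ and with $B=4$. Also
$$
\int_0^1\psi_\varsigma=2\log(1+\varsigma^{-2})=4\Lambda+o(1).
$$
Letting $H\to\infty$ in (A.7) shows that $Q:=4\Lambda p(0)$ is bounded. Hence $|m|$ and $|x|$ tend to infinity in probability. By bounded convergence, $\sup_{|y|\le1}|p'(y)|\to0$.

*Step 2: the value of $Q$.* Write $y_+$ and $y_-$ for positive and negative parts. On $\{|x|\le1\}$,
$$
\mathbb E[x'_+-x_+\mid x]=|\Delta|\,1_{\{x<0\}}+O(1).
$$
On $\{|x|>1\}$ this conditional expectation is bounded. It tends to $-\eta g_+$ as $x\to+\infty$ and to $0$ as $x\to-\infty$, uniformly in $\varsigma$. Stationarity therefore gives
$$
\eta g_+\,\mathbb P(x>0)=\eta\int_{-1}^0|\psi_\varsigma(y)|\,p(y)\,dy+o(1)=\eta Q+o(1).
$$
The last equality uses $|y\psi_\varsigma(y)|\le4$ and the bound on $p'$.

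The same argument for $x_-$ gives $g_-\mathbb P(x<0)=Q+o(1)$. These two calculations also show that $\mathbb E|\Delta|=O(1)$. As the two probabilities sum to one,
$$
Q/g_+\to\tau,\qquad Q/g_-\to1-\tau .
$$

*Step 3: the mean.* Consider separately $x>1$, $|x|\le1$ and $x<-1$. Using $|x\Delta|\le4\eta$, and $xV'(x)=g_+x+O(1)$ for $x>1$, we find
$$
\mathbb E[(x'_+)^2-x_+^2\mid x]=-2\eta g_+x_++\Delta^2\,1_{\{-1\le x<0\}}+O(1+|\Delta|).
$$
Moreover $\int_0^1\psi_\varsigma^2=4\pi/\varsigma+O(1)$ and $\int_0^1y\,\psi_\varsigma(y)^2\,dy=O(\Lambda)$. Taking expectations,
$$
2\eta g_+\,\mathbb Ex_+=\frac{4\pi\eta^2p(0)}{\varsigma}+O(\Lambda).
$$
Therefore
$$
\mathbb Ex_+=\frac\pi2\,\frac Q{g_+}\,\frac\eta{\varsigma\Lambda}+O(\Lambda)=\Big(\frac{\pi\tau}2+o(1)\Big)\frac\eta{\varsigma\Lambda}.
$$
The same formula holds for $\mathbb Ex_-$ with $1-\tau$ in place of $\tau$. Subtracting gives the result. ∎

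### A.3 Lemmas

The first lemma says that, on the scale of the overshoots, the density of $x$ may be replaced by its value at zero.

**Lemma 1.** *We have*
$$
\int\frac\eta{y^2}\,|\bar p(y)-p(0)|\,dy\le\frac C{\log(e/a)} .
$$

*Proof.* Both sides are invariant under scaling, so take $\eta=1$. Let $\varphi$ be the $\mathcal N(0,2)$ density. The left side is at most $\mathbb ED(m)$, where
$$
D(m)=\int\frac1{y^2}\Big|\frac{\varphi(m+y)+\varphi(m-y)}2-\varphi(m)\Big|\,dy .
$$
For $|y|\le(1+|m|)/2$, Taylor's formula bounds the integrand by $Ce^{-m^2/C}$. The remaining values of $y$ contribute at most $4(1+|m|)^{-2}+4\varphi(m)$. Hence $D(m)\le C/(1+m^2)$.

Since $a=\mathbb Ee^{-m^2/4}$, for every $t\ge0$ we have
$$
\mathbb E\frac1{1+m^2}\le\mathbb P(|m|\le t)+\frac1{1+t^2}\le ae^{t^2/4}+\frac1{1+t^2}.
$$
Take $t^2=2\log(1/a)$. ∎

The next lemma is the main tool. The operator $\mathcal A$ describes the diffusion away from zero, and $p(0)\mathcal J$ describes the overshoots.

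**Lemma 2.** *Let $\eta\le1$. Let $f\in C^3(\mathbb R)$ be even, with $f(0)=0$ and $f'$ compactly supported. Put $B_f=\|f''\|_\infty+\|f'''\|_\infty$. Then*
$$
\big|\mathbb E\mathcal Af(x)+p(0)\mathcal Jf\big|\le G\|f'\|_\infty+\frac{2\|f\|_\infty}{N\eta}+CB_f\Big(\eta^{1/4}+\frac\varsigma{\sqrt\eta}+\frac1{\log(e/a)}\Big).
$$

*Proof.* Removing $\eta b$ from $x'$ changes $\mathbb Ef(x')$ by at most $\eta G\|f'\|_\infty$. Write $\Delta_1=\min\{|\Delta|,1\}$. Taylor's formula and the bound $|f''(x-\Delta)-f''(x)|\le2B_f\Delta_1$ give
$$
\mathbb E[f(x-\Delta+\sqrt{2\eta}\,W)\mid x]=f(x-\Delta)+\eta f''(x)+O\big(\eta B_f(\sqrt\eta+\Delta_1)\big).
$$

The jump $\Delta$ need not be small, so we expand in $x$ instead. Holding $\Delta$ fixed, let
$$
\phi(u)=f(u-\Delta)-f(u)+\Delta f'(u).
$$
Then $\phi(0)=f(\Delta)$ and $|\phi'|\le2B_f|\Delta|\Delta_1$. Since $|x\Delta|\le4\eta$,
$$
f(x-\Delta)-f(x)=-\Delta f'(x)+f(\Delta)+O(\eta B_f\Delta_1).
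$$
Also, because $|f'(x)/x|\le B_f$,
$$
\Delta f'(x)=4\eta\,\frac{f'(x)}x+O\Big(\eta B_f\,\frac{\varsigma^2}{\varsigma^2+x^2}\Big).
$$

The upper bound on $p$ in (A.3) controls the two errors:
$$
\mathbb E\Delta_1\le\mathbb E(4\eta/|x|)^{1/2}\le C\eta^{1/4},\qquad \mathbb E\frac{\varsigma^2}{\varsigma^2+x^2}\le\frac\varsigma{\sqrt\eta}.
$$

It remains to treat $\mathbb Ef(\Delta)$. The function $y\mapsto f(\eta\psi_\varsigma(y))$ is even and is bounded in absolute value by $8B_f\eta^2/y^2$. By Lemma 1,
$$
\big|\eta^{-1}\mathbb Ef(\Delta)-p(0)\mathcal Jf\big|\le\frac{CB_f}{\log(e/a)}.
$$
Finally, (A.2) gives $|\mathbb E[f(x')-f(x)]|\le2\|f\|_\infty/N$. Collect the estimates and divide by $\eta$. ∎

**Lemma 3.** *For an even, smooth, compactly supported $g$, define $f_g$ by*
$$
f_g(0)=0,\qquad f_g'(y)=y\int_1^\infty r^{-4}g(ry)\,dr .
$$
*Then $f_g$ satisfies the hypotheses of Lemma 2, and $\mathcal Af_g=-g$.*

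*Proof.* The function $f_g'$ is odd and compactly supported. With $h(u)=g(u)+ug'(u)$,
$$
f_g''(y)=\int_1^\infty r^{-4}h(ry)\,dr,\qquad f_g'''(y)=\int_1^\infty r^{-3}h'(ry)\,dr .
$$
Both are bounded and continuous. For $y>0$ we have $f_g'(y)=y^4\int_y^\infty u^{-4}g(u)\,du$. Differentiating gives $f_g''=4f_g'/y-g$, and evenness covers $y<0$. ∎
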